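\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\x}{\underline{x}}
\newcommand{\xx}{\overline{x}}
\newcommand{\uu}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title[A short proof of the optimal switching rule]{A short proof of the threshold rule in a diffusion model of electric vehicle adoption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper we give a short proof of the theorem of Falbo, Ferrari, Rizzini and Schmeck on the best time to replace a fossil-fueled vehicle by an electric one. As in their work, the opportunity cost is a regular one-dimensional It\^o diffusion with natural boundaries (in Feller's sense) and a finite discounted first moment. We read their equation for the threshold as a break-even condition: starting from the threshold, the expected discounted net cost accrued below it is zero. Optimality then follows from the strong Markov property and the sign of the net cost. The argument needs no smooth fit, no verification by It\^o's formula, no theory of excessive functions, and no estimate on the Green kernel. It also dispenses with a boundary condition assumed in the original statement.
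\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

The owner of a fossil-fueled vehicle pays for fuel and suffers from traffic bans. She can avoid both by buying an electric vehicle, possibly with a public incentive. Since the purchase is irreversible and energy prices are uncertain, choosing its date is a real options problem.

Falbo, Ferrari, Rizzini and Schmeck \cite{FFRS} study this problem when the difference between the two driving costs is a diffusion with natural boundaries. Their main result, \cite[Theorem 2.1]{FFRS}, says that, apart from two degenerate cases, the owner should switch when that difference first reaches a level $x^*$ determined by an integral equation. Their proof, modeled on \cite{Alvarez}, builds a candidate value function by smooth fit, transforms the smooth-fit condition into the integral equation, and solves it. It then checks a variational inequality through the first and second derivatives of a ratio, and ends with a verification by It\^o's formula and localization, for which the reader is referred to the literature.
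\vspace{0.25cm}

\emph{Our work.} We prove the whole theorem without constructing or differentiating a candidate. Let $f$ be the running cost net of the interest on the purchase price. It changes sign once, at a point $\hat x$. Let $u(x)$ be the expected discounted net cost accrued \emph{below} $x^*$, over the infinite horizon, starting from $x$. The integral equation says that $u=0$ from $x^*$ upwards, and optimality takes one line once we know that $u\le 0$.

This inequality is the crux, and we obtain it by starting the process at the threshold. On the way down from $x^*$ to a point $x\ge\hat x$, only nonnegative costs are met. The total is zero, so what remains, namely $u(x)$, is nonpositive. From a point below $\hat x$, only nonpositive costs are met on the way up to $\hat x$, so $u\le0$ there too.
\vspace{0.25cm}

\emph{Related literature.} Results of this type are well known, and our contribution is the argument. The closest earlier proof, and the simplest that we know, is due to Crocce and Mordecki \cite[Theorem 3.3]{CM14}, who work with nonnegative rewards in the representation approach of Salminen \cite{Salminen}. The same equation and the same function $u$ appear there. They obtain $u\le 0$ by comparing the Green kernel with a multiple of the increasing fundamental solution on each side of $\hat x$. They conclude through their Theorem 3.1, which rests on the Riesz representation and on Dynkin's characterization of the value as the least excessive majorant. We use none of these three ingredients. The classical formula for the resolvent serves us only to interpret the equation for $x^*$.

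Christensen, Salminen and Ta \cite[Proposition 2.12 and Lemma 2.13]{CST} reach the same threshold by another route. They represent excessive functions as expected suprema, and use the law of the diffusion at an exponential time given its running maximum.

The principle that $u\le0$, together with $u=0$ and $f\ge0$ on the stopping set, implies optimality is that of the verification theorems \cite[Theorem 2.3]{CCMS} and \cite[Corollary 2.3]{CM24}. There, $u\le 0$ is a hypothesis. Our last step is a direct proof of that principle for integral costs. Our derivation of $u\le 0$ is a probabilistic maximum principle. It is akin to the hitting-time comparisons by which Peskir \cite{Peskir} proves uniqueness for a free-boundary equation (see also \cite[Theorem 2.5]{CCMS}), although those compare a candidate with a solution already known to be optimal.
\vspace{0.25cm}

Section \ref{problemsetting} describes the model and states the theorem. Section \ref{analysis} discusses the assumptions, and Section \ref{Conclusion} concludes. Appendix \ref{AppendixA} lists the textbook facts that we use, and Appendix \ref{AppendixB} contains the complete proof, which does not depend on Section \ref{analysis}.

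\section{Problem formulation and Solution}
\label{problemsetting}

\subsection{Problem Formulation}

We keep the setting of \cite{FFRS}. The opportunity cost per unit distance lives in $\cI=(\x,\xx)$, where $-\infty\le\x<\xx\le+\infty$, and is a weak solution to
\[
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x\in\cI .
\]
The coefficients are Borel, $\sigma^2>0$, and $(1+|\mu|)/\sigma^2$ is locally integrable on $\cI$. Thus $X$ has continuous paths and is strong Markov for the underlying filtration $\mathbb{F}$. It is also regular: with $\tau_y:=\inf\{t\ge0:X_t=y\}$, one has $\PP_x(\tau_y<\infty)>0$ for all $x,y\in\cI$. Both endpoints are assumed to be natural in Feller's classification (see Remark \ref{rem:natural}), and
\begin{equation}
\label{abs}
\E_x\bigg[\int_0^\infty e^{-\rho t}|X_t|\,dt\bigg]<\infty,\qquad x\in\cI,
\end{equation}
where $\rho>0$ is the discount rate.

The owner drives a distance $\ell>0$ per unit of time. Traffic bans arrive at rate $\lambda$ and cost $c$ each. The electric vehicle costs $I$, less an incentive $k$. The minimal expected cost is
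\[
V(x):=\inf_{\tau}\E_x\bigg[\int_0^\tau e^{-\rho t}(\ell X_t+\lambda c)\,dt+e^{-\rho\tau}(I-k)\bigg],
\]
where $\tau$ ranges over all $\mathbb{F}$-stopping times with values in $[0,\infty]$. Any term with a factor $e^{-\rho\tau}$ is zero on $\{\tau=\infty\}$. The cost of never switching and the contribution of the option to switch are
\[
\widehat V(x):=\E_x\bigg[\int_0^\infty e^{-\rho t}(\ell X_t+\lambda c)\,dt\bigg],
\qquad \uu:=V-\widehat V .
\]

We introduce the net running cost and its zero,
\[
f(x):=\ell x+\lambda c-\rho(I-k)=\ell(x-\hat x),\qquad \hat x:=\frac{\rho(I-k)-\lambda c}{\ell},
\]
and we write
\[
J(x,\tau):=\E_x\bigg[\int_0^\tau e^{-\rho t}f(X_t)\,dt\bigg],\qquad
Rh(x):=\E_x\bigg[\int_0^\infty e^{-\rho t}h(X_t)\,dt\bigg].
\]
By \eqref{abs}, $R|f|$ is finite. Since $e^{-\rho\tau}=1-\rho\int_0^\tau e^{-\rho t}dt$, we have
\begin{equation}
\label{reduction}
V(x)=I-k+\inf_\tau J(x,\tau),\qquad \widehat V(x)=I-k+Rf(x).
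\end{equation}

\subsection{Problem solution}

Let $\psi_\rho$ be the positive increasing fundamental solution to $\frac12\sigma^2v''+\mu v'=\rho v$, and let $S'$ and $m'$ be the scale and speed densities of $X$ (cf.\ Appendix \ref{AppendixA}). The next theorem is proved in Appendix \ref{AppendixB}.

\begin{thm}
\label{main}
Under the assumptions above, the following hold.
\vspace{0.15cm}

\emph{(a)} If $\x<\hat x<\xx$, then the equation
\begin{equation}
\label{inteq}
\int_{\x}^{x^*}\psi_\rho(y)\,m'(y)\,\big(\ell y+\lambda c-\rho(I-k)\big)\,dy=0
\end{equation}
has exactly one solution $x^*\in\cI$, and $x^*>\hat x$. For every starting point, the stopping time $\tau^*:=\inf\{t\ge0:X_t\ge x^*\}$ is optimal, and
\begin{equation}
\label{value}
\uu(x)=
\begin{cases}
\big(I-k-\widehat V(x^*)\big)\dfrac{\psi_\rho(x)}{\psi_\rho(x^*)}, & x<x^*,\\[3mm]
I-k-\widehat V(x), & x\ge x^*.
\end{cases}
\end{equation}

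\emph{(b)} If $\hat x\ge\xx$, then $\tau^*=\infty$ is optimal, $V=\widehat V$, and $\uu=0$.
\vspace{0.15cm}

\emph{(c)} If $\hat x\le\x$, then $\tau^*=0$ is optimal, $V=I-k$, and $\uu=I-k-\widehat V$.
\end{thm}

\begin{remark}
This contains \cite[Theorem 2.1]{FFRS}. There the cases are distinguished by comparing $\rho(I-k)$ with the limits of $\ell x+\lambda c$ at the endpoints, which amounts to $\x<\hat x<\xx$, to $\hat x>\xx$, and to $\hat x<\x$, respectively. In case (a) it is also assumed there that
\begin{equation}
\label{extra}
\lim_{x\downarrow\x}\frac{\psi_\rho(x)\,(I-k-\widehat V)'(x)-\psi_\rho'(x)\,(I-k-\widehat V)(x)}{S'(x)}=0,
\end{equation}
a condition that we do not use.
\end{remark}

\section{Analysis of the model's assumptions}
\label{analysis}

\subsection{Boundary behavior}

\begin{remark}
\label{rem:extra}
Condition \eqref{extra} is in fact automatic. We have $I-k-\widehat V=-Rf$, and differentiating \eqref{green} with $h=f$ shows that the quotient in \eqref{extra} equals $\int_{\x}^x f\psi_\rho m'\,dy$. This integral converges absolutely because $R|f|<\infty$, so it tends to zero as $x\downarrow\x$.
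\end{remark}

\begin{remark}
\label{rem:natural}
In \cite{FFRS} natural boundaries are described in words as unattainable. The analytic properties listed in Appendix A of that paper, and used in its proof, are those of Feller's natural boundaries, and this is the meaning that the theorem requires.

Indeed, let $\cI=(-\infty,0)$, $\mu(x)=1/x$ and $\sigma=1$. Then $-X$ is a three-dimensional Bessel process, \eqref{abs} holds, and $0$ is unattainable but is an entrance boundary. Remark \ref{rem:extra} still applies, so \eqref{extra} holds too. Take $\rho=1/2$, $\ell=1$ and $\hat x=-1$. With $\psi_\rho(y)=-e^y/y$ and $m'(y)=2y^2$ one finds
\[
\int_{-\infty}^z f\psi_\rho m'\,dy=-2e^z(z^2-z+1)<0,\qquad z\in\cI,
\]
so that \eqref{inteq} has no solution.
\end{remark}

\subsection{Upward jumps}

Since the sign of $u$ is obtained without a formula for the Green kernel, the optimality argument also allows upward spikes in the opportunity cost. For processes with upward jumps, the inequality corresponding to $u\le0$ is assumed in \cite[Corollary 2.3]{CM24}, and is checked numerically in the examples of that paper.

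\begin{prop}
\label{jumps}
Let $X$ be a real-valued, time-homogeneous, c\`adl\`ag strong Markov process with infinite lifetime and no negative jumps, on a filtration satisfying the usual conditions. Let $f$ be a Borel function with $R|f|<\infty$, $f\le0$ on $(-\infty,\hat x)$, and $f\ge0$ on $[\hat x,\infty)$. Suppose that some $x^*>\hat x$ satisfies
\[
R\big(f\one_{(-\infty,x^*)}\big)(x^*)=0\qquad\text{and}\qquad \PP_{x^*}(\tau_{\hat x}<\infty)>0 .
\]
Then $\tau^*=\inf\{t\ge0:X_t\ge x^*\}$ minimizes $J(x,\cdot)$ for every $x$.
\end{prop}

\begin{proof}
We follow Steps 2 and 3 of Appendix \ref{AppendixB}, with $g:=f\one_{(-\infty,x^*)}$ and $u:=Rg$. The process cannot skip a level on its way down. Hence, for $x>x^*$, identity \eqref{markov} at $\tau_{x^*}$ gives $u(x)=u(x^*)\E_x[e^{-\rho\tau_{x^*}}]=0$. For the same reason, if $\hat x\le x<x^*$, then \eqref{down} holds and $\E_{x^*}[e^{-\rho\tau_x}]>0$. Thus $u\le0$ on $[\hat x,\infty)$. For $x<\hat x$, identity \eqref{markov} at the entrance time into $[\hat x,\infty)$ gives $u(x)\le0$. Finally, \eqref{chain} and its case of equality are unchanged.
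\end{proof}

\section{Conclusions}
\label{Conclusion}

In the model of \cite{FFRS}, the adoption threshold is the level from which the expected discounted net cost accrued below that level is zero. Its optimality comes from two features of the model: the net cost changes sign only once, and the opportunity cost can move down but cannot skip a level in doing so. The fundamental solution and the speed measure are needed only to locate the threshold and to write the value in closed form.

\appendix

\section{Facts on the underlying diffusion}
\label{AppendixA}

The following facts are classical, and none of them concerns optimal stopping.

Let $h$ be Borel with $R|h|<\infty$, and let $\tau$ be a stopping time. Splitting the integral at $\tau$ and using the strong Markov property gives
\begin{equation}
\label{markov}
Rh(x)=\E_x\bigg[\int_0^\tau e^{-\rho t}h(X_t)\,dt\bigg]+\E_x\big[e^{-\rho\tau}Rh(X_\tau)\big].
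\end{equation}

Fix $\tilde x\in\cI$, and put $S'(x):=\exp\big(-\int_{\tilde x}^x2\mu/\sigma^2\,dy\big)$ and $m':=2/(\sigma^2S')>0$. The increasing fundamental solution satisfies (see \cite[Chapter II]{BS})
\begin{equation}
\label{laplace}
\E_x\big[e^{-\rho\tau_y}\big]=\frac{\psi_\rho(x)}{\psi_\rho(y)},\qquad x\le y .
\end{equation}
Its differential equation reads $(\psi_\rho'/S')'=\rho\,\psi_\rho m'$, and $\psi_\rho'/S'\to\infty$ at the natural endpoint $\xx$ (same reference). Therefore
\begin{equation}
\label{infinite}
\int_b^{\xx}\psi_\rho m'\,dy=\infty,\qquad b\in\cI .
\end{equation}

Finally, let $\varphi_\rho$ be the positive decreasing fundamental solution, and let $w$ be the positive constant $(\psi_\rho'\varphi_\rho-\psi_\rho\varphi_\rho')/S'$. If $h$ is Borel, and $h\ge0$ or $R|h|<\infty$, then
\begin{equation}
\label{green}
Rh(x)=\frac{\varphi_\rho(x)}{w}\int_{\x}^x h\,\psi_\rho m'\,dy+\frac{\psi_\rho(x)}{w}\int_x^{\xx}h\,\varphi_\rho m'\,dy .
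\end{equation}
See \cite[Chapter II]{BS}, or \cite[formula (8) and Corollary 8]{LZ} for our assumptions on $\mu$ and $\sigma$. The proof below uses only the following special case: for some $C(x)\in(0,\infty)$,
\begin{equation}
\label{row}
Rh(x)=C(x)\int_{\x}^x h\,\psi_\rho m'\,dy\qquad\text{whenever } h=0 \text{ on } [x,\xx).
\end{equation}

\section{Proof of Theorem \ref{main}}
\label{AppendixB}

\begin{proof}
By \eqref{reduction}, we have to minimize $J(x,\cdot)$. In case (b) we have $f<0$ on $\cI$, so $\tau=\infty$ is optimal. In case (c) we have $f>0$ on $\cI$, so $\tau=0$ is optimal. The stated values follow from \eqref{reduction}. We now treat case (a).
\vspace{0.25cm}

\emph{Step 1: the threshold.} The integral $A(z):=\int_{\x}^z f\psi_\rho m'\,dy$ converges absolutely, by \eqref{row} for $h=|f|\one_{(\x,z)}$ and $R|f|(z)<\infty$. As in \cite{CM14,FFRS}, the function $A$ is continuous, negative on $(\x,\hat x]$, and strictly increasing on $[\hat x,\xx)$. It tends to $+\infty$ at $\xx$ by \eqref{infinite}, because $f\ge f(b)>0$ on $[b,\xx)$ for any $b\in(\hat x,\xx)$. Hence $A$ has exactly one zero $x^*\in\cI$, and $x^*>\hat x$.
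\vspace{0.25cm}

\emph{Step 2: the cost accrued below the threshold.} Set
\[
g:=f\one_{(\x,x^*)},\qquad u:=Rg .
\]
By \eqref{row}, $u(x)=C(x)A(x^*)=0$ for $x\ge x^*$. We claim that $u\le0$ on $\cI$.

Let $\hat x\le x<x^*$, and start the process at $x^*$. Until $\tau_x$ it stays above $x$, where $g\ge0$. So \eqref{markov} gives
\begin{equation}
\label{down}
0=u(x^*)\ge u(x)\,\E_{x^*}\big[e^{-\rho\tau_x}\big].
\end{equation}
The expectation is positive by regularity, whence $u(x)\le0$. In particular, $u(\hat x)\le0$.

Let $x<\hat x$, and start the process at $x$. Until $\tau_{\hat x}$ it stays below $\hat x$, where $g\le0$. So \eqref{markov} gives $u(x)\le u(\hat x)\,\E_x[e^{-\rho\tau_{\hat x}}]\le0$.
\vspace{0.25cm}

\emph{Step 3: optimality.} Since $x^*>\hat x$, we have $f\ge g$. By \eqref{markov} and Step 2, every stopping time $\tau$ satisfies
\begin{equation}
\label{chain}
J(x,\tau)\ \ge\ \E_x\bigg[\int_0^\tau e^{-\rho t}g(X_t)\,dt\bigg]
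\ =\ u(x)-\E_x\big[e^{-\rho\tau}u(X_\tau)\big]\ \ge\ u(x).
\end{equation}
For $\tau=\tau^*$ both inequalities are equalities, because $f(X_t)=g(X_t)$ for $t<\tau^*$, and $u(X_{\tau^*})=0$ on $\{\tau^*<\infty\}$. Thus $\tau^*$ is optimal. Then \eqref{reduction} and \eqref{markov} yield
\[
\uu(x)=J(x,\tau^*)-Rf(x)=\E_x\Big[e^{-\rho\tau^*}\big(I-k-\widehat V(X_{\tau^*})\big)\Big].
\]
Here $\tau^*=0$ if $x\ge x^*$, and $\tau^*=\tau_{x^*}$ if $x<x^*$, so \eqref{laplace} gives \eqref{value}.
\end{proof}

\end{document}
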